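# A Short Proof that $k$-times Bin Packing Attains the Egalitarian Connection Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $k$-times bin-packing, each item must be placed in exactly $k$ different bins. Baghel, Ravsky and Segal-Halevi introduced the problem in order to share a limited electricity supply among $n$ households, none of which demands more than the whole supply. Their main theorem says that an optimal $k$-times packing maximizes the smallest connection time for some $k\le a(n)$, where $a(n)$ is the largest determinant of an $n\times n$ binary matrix.

We give a self-contained proof of this theorem, with the same bound, in a few paragraphs. It is a direct form of the classical basic-solution argument. It needs one exchange step and Cramer's rule, and no convex geometry, compactness or auxiliary lemmas.

We also give a short proof of their bound for the First-Fit algorithm, and lower its additive term from $3k$ to $2k$.

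**Keywords:** bin-packing · fair division · electricity distribution · egalitarian metric · First-Fit

## 1 Introduction

When a power station cannot serve all its households at once, they must take turns. The *egalitarian* goal is to schedule the turns so that the household with the least connection time gets as much as possible.

Suppose that the supply is $3$, that households $a,b,c$ demand $1$ each, and that household $d$ demands $2$. Splitting them into two groups connects everyone for half of the time. It is better to give a fifth of the time to each of
$$\{a,b,c\},\quad\{a,b,c\},\quad\{a,d\},\quad\{b,d\},\quad\{c,d\}.$$
Each household belongs to three of these groups, so it is connected for $3/5$ of the time.

### 1.1 The $k$-times bin-packing problem

The five groups above form a *$3$-times bin-packing*. In general, a $k$-times packing with $q$ bins connects every household for a fraction $k/q$ of the time.

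Baghel, Ravsky and Segal-Halevi [3, Theorem 4.1] proved that such packings lose nothing against arbitrary schedules. If every demand is at most the supply, then some $k\le a(n)$ gives the optimal connection time. We reprove this theorem in **Section 4**.

Their proof obtains an optimal point by compactness, places it in a simplex by Carathéodory's theorem, and passes to a minimal face. Two lemmas, on coordinate projections and on integer dependencies, then give an integer relation, which is compared with the barycentric coordinates. Two changes remove most of this work.

- We round *every* schedule to a packing that is at least as good. Only finitely many values of $k$ arise, so the existence of an optimum becomes a consequence.
- We fix each household's connection time at $1$ and let the length of the schedule vary. After padding with unit vectors, the linear system is square, and $k$ is the absolute value of its determinant.

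The tools are standard, and Section 2 says where they come from.

### 1.2 Using First-Fit for $k$-times bin-packing

The same authors analyze $FFk$, the algorithm that runs First-Fit over the item list $k$ times. They bound its number of bins by $\left(\frac32+\frac1{5k}\right)OPT+3k$, where $OPT$ is the number of bins in an optimal $k$-times packing [3, Theorem 5.1]. In **Section 5** we prove this bound with $2k$ in place of $3k$. We cut the run at one well-chosen round and never modify the optimal packing. Sections 4 and 5 are independent of each other.

## 2 Related Literature

*Electricity division.* Fair load-shedding was studied by Oluwasuji, Malik, Zhang and Ramchurn [7]. Its connection with $k$-times bin-packing is due to [2], which is extended in [3]. The arXiv version of [2] and the paper [3] prove the bound $k\le a(n)$ in the same way, and we know of no other written proof of it. Baghel [1] later analyzed the $k$-times version of First-Fit Decreasing in special cases.

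*Fractional covering.* The linear system in Section 4 comes from the configuration program of Gilmore and Gomory [6]. It is classical that the fractional covering number of a hypergraph is attained by a $k$-fold cover for some $k$; see Scheinerman and Ullman [8, Chapter 1]. Reducing a solution to one with independent support, and bounding its denominators by Cramer's rule, are textbook techniques [9]. Versions of both steps also occur in [3].

We claim no new technique in Section 4. A reader who quotes the existence of optimal basic solutions will arrive at essentially the same argument. Our version does without that result, and shows that these two steps alone give the exact bound $a(n)$.

*First-Fit.* The asymptotic ratio $1.7$ goes back to Ullman [11] and to Garey, Graham and Ullman [5]. We take from Dósa and Sgall [4] and Sgall [10] the splitting of a weight into scaled size and bonus, and the amortization over consecutive bins. From [3] we take the smaller bonus for big items, and the idea that an underfull bin keeps small items out of later bins. What is new in Section 5 is the choice of the cut, together with the use of averaging in place of a rearrangement of the optimal packing.

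## 3 Definitions and Notation

### 3.1 Electricity division problem

An instance has a supply $S$ and real demands $D=(D[1],\dots,D[n])$ with $0<D[i]\le S$. The restriction $D[i]\le S$ is implicit in [3], since no packing exists without it.

A *configuration* is a set $C\subseteq[n]$ whose *size* $V(C)=\sum_{i\in C}D[i]$ is at most $S$. We identify $C$ with its indicator vector in $\{0,1\}^n$, and write $e=(1,\dots,1)$.

Time is normalized to $[0,1]$. A *schedule* divides it into finitely many intervals and connects one configuration in each. The *value* of a schedule is the smallest total time for which a household is connected. The *egalitarian connection time* is the supremum of the values of all schedules.

### 3.2 $k$-times bin packing

A *$k$-times packing* is a list of configurations, called *bins*, in which every item $i\in[n]$ appears exactly $k$ times. Let $D_k$ consist of $k$ consecutive copies of the list $D$. We write $OPT(D_k)$ for the smallest number of bins in a $k$-times packing.

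Let $a(n)$ be the largest determinant of an $n\times n$ matrix with entries in $\{0,1\}$. It is also the largest absolute value of such a determinant, since for $n\ge2$ swapping two columns changes the sign.

## 4 On the optimal $k$

**Theorem 4.1** (Baghel, Ravsky and Segal-Halevi). *For every instance with $n$ demands, each at most $S$, there is an integer $1\le k\le a(n)$ such that the egalitarian connection time equals $k/OPT(D_k)$. It is attained by connecting each bin of an optimal $k$-times packing for time $1/OPT(D_k)$.*

*Proof.* For every $k$, the schedule described in the statement has value $k/OPT(D_k)$. So it suffices to show that, for each schedule of value $r>0$, some $k\le a(n)$ satisfies $OPT(D_k)\le k/r$. The best of the finitely many choices $k=1,\dots,a(n)$ is then at least as good as every schedule.

Take a schedule of value $r>0$, and disconnect each household as soon as it has been connected for time $r$. Subsets of configurations are configurations, so this is still a schedule. Let $x_C$ be the time it spends in configuration $C$, divided by $r$. Then
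$$x\ge0,\qquad \sum_C x_C\,C=e,\qquad \sum_C x_C\le \frac1r. \tag{1}$$

Among all solutions of (1), choose $x$ with the fewest nonzero entries. The configurations in its support are linearly independent. Otherwise $\sum_C z_C\,C=0$ for some $z\ne0$ that vanishes outside this support. Replacing $z$ by $-z$ if necessary, we have $\sum_C z_C\ge0$, so some $z_C$ is positive. With $\varepsilon=\min\{x_C/z_C: z_C>0\}$, the vector $x-\varepsilon z$ solves (1) and has fewer nonzero entries, a contradiction.

Extend these configurations by unit vectors to a basis of $\mathbb R^n$, and let $B$ be the binary matrix with this basis as its columns. Put $k=|\det B|$, so that $1\le k\le a(n)$. The nonzero numbers $x_C$ are entries of $B^{-1}e$, so by Cramer's rule every $kx_C$ is an integer. Take $kx_C$ bins with content $C$, for each $C$. By (1), this is a $k$-times packing with at most $k/r$ bins. ∎

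**Example 4.1.** In the instance of the introduction, the four configurations used form a basis with $|\det B|=3$, and $x=(\frac23,\frac13,\frac13,\frac13)$. Multiplying by $3$ gives the five bins listed there. The value $3/5$ is optimal, since it equals the supply divided by the total demand. Moreover, $k/OPT(D_k)=3/5$ forces $3\mid k$, so this instance needs $k=3=a(4)$.

## 5 $FFk$: First-Fit for $k$-times bin-packing

The algorithm $FFk$ processes $D_k$ in order. It puts each item into the first bin that has room for it and holds no copy of it, and opens a new bin if there is none. Let $FFk(D_k)$ be the number of bins it uses.

**Theorem 5.1.** *For every list $D$ of sizes in $(0,S]$ and every $k\ge1$,*
$$FFk(D_k)\le\Big(\frac32+\frac1{5k}\Big)\,OPT(D_k)+2k.$$

*Proof.* Scale so that $S=1$, and put $L=OPT(D_k)/k$. For a function $f$ on the items, write $f(C)$ for its sum over $C$. Summing over the bins of an optimal $k$-times packing gives
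$$f(C)\le c\ \text{ for all configurations } C\quad\Longrightarrow\quad f(D)\le cL. \tag{2}$$

Call an item *small* if its size is at most $1/3$, *big* if its size exceeds $1/2$, and *medium* otherwise. By (2), $D$ has at most $L$ big items.

*Round* $j$ is the processing of the $j$-th copy of $D$. During the round in which a bin is opened, it holds only items of that round, so it can reject an item only for lack of room.

**Weights.** An item of size $v$ has weight $w(v)=\frac65v+\beta(v)$, where the *bonus* is
$$\beta(v)=\begin{cases}0 & v\le\frac16,\\[2pt] \frac35\left(v-\frac16\right) & \frac16<v\le\frac13,\\[2pt] \frac1{10} & \frac13<v\le\frac12,\\[2pt] \frac15 & v>\frac12.\end{cases}$$

Every configuration has total bonus at most $\frac3{10}$. If it has no big item, this follows from $\beta(v)\le\frac3{10}v$ for $v\le\frac12$. If it has a big item, the other items have total size below $\frac12$, so at most two of them have a positive bonus. A single such item contributes at most $\frac1{10}$, and two contribute at most $\frac35(\frac12-\frac13)=\frac1{10}$.

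Thus every configuration weighs at most $\frac32$, and $w(D)\le\frac32L$ by (2).

**Bins without a big item.** Let $B_1,\dots,B_q$ be any bins opened in one round, listed in order and taken with their contents at the end of that round. If they contain no big item, then
$$\sum_{i=1}^q w(B_i)\ge q-\frac95. \tag{3}$$

To see this, assume $q\ge2$ and put $g_i=1-V(B_i)$. Every item in $B_{i+1},\dots,B_q$ is larger than $g_i$. Hence, for $i<q$, we have $g_i<\frac12$, so $B_i$ holds at least two items. If $g_i>\frac13$, then $g_j<\frac13$ for all $i<j<q$, because $B_j$ holds two items larger than $\frac13$.

So all but at most one of the indices $i\le q-2$ satisfy $g_i\le\frac13$. For each such index, $B_{i+1}$ holds two items of bonus at least $\frac35(g_i-\frac16)$, and therefore
$$\tfrac65V(B_i)+\beta(B_{i+1})\ge\tfrac65(1-g_i)+\tfrac65\left(g_i-\tfrac16\right)=1.$$
There are at least $q-3$ of these inequalities. They do not use the sizes of $B_{q-1}$ and $B_q$, whose sum exceeds $1$. Adding up gives total weight at least $q-3+\frac65$, which is (3).

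**Rounds up to the cut.** Let $t$ be the last round in which a small item is placed in a bin opened in that same round, and let $s$ be such an item. Put $t=0$ if there is no such round. We claim that the number $N$ of bins opened in the first $t$ rounds satisfies
$$N\le\tfrac32tL+\tfrac15L+2t. \tag{4}$$

This is clear for $t=0$. For $t\ge1$, consider the packing at the end of round $t$. Its total weight is $t\,w(D)\le\frac32tL$.

Group the bins without a big item by the round in which they were opened, and apply (3) to each group. Items added in later rounds only increase the weights. So the total weight of these bins is at least their number minus $\frac95t$.

A bin $B$ with a big item weighs at least $\frac65V(B)+\frac15$. This is always more than $\frac45$, and it is at least $1$ unless $V(B)<\frac23$. In that last case call $B$ *underfull*.

- An underfull bin opened in round $t$ contains a big item of that round. There are at most $L$ such bins.
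- An underfull bin opened before round $t$ had room for $s$ and rejected it, so it contains an earlier copy of $s$. There are at most $t-1$ such bins.

Hence $\frac32tL\ge N-\frac95t-\frac15(L+t)$, which is (4).

**Rounds after the cut.** Let $f$ be $1$ on big items, $\frac12$ on medium items, and $0$ on small items. A configuration has at most two items that are not small, and at most one big item. So $f(D)\le\frac32L$ by (2).

At the end of a round $j>t$, the bins opened in that round hold no small item. Each of them has $f$-value at least $1$, unless it consists of a single medium item. At most one of them is of this kind, since any two medium items fit together. So round $j$ opens at most $\frac32L+\frac12$ bins.

Adding these $k-t$ rounds to (4) gives $FFk(D_k)\le\frac32kL+\frac15L+2k$, as required. ∎

**Remark 5.1.** The proof in [3] exchanges copies within a fixed optimal packing, so that each bin with a big item contains items of one round only. This is not always possible. Take $k=2$, items $y_1,y_2,y_3$ of size $\frac35$, and items $a,b,c$ of size $\frac15$. The packing
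$$\{y_1,a,b\},\ \{y_2,b,c\},\ \{y_3,a,c\},\ \{y_1\},\ \{y_2\},\ \{y_3\}$$
is optimal. Any two of its first three bins share an item, so these bins would need three different rounds. The averaging inequality (2) makes the exchange unnecessary.

## 6 Conclusion and Future Directions

The bound $k\le a(n)$ follows from one exchange step and one determinant. The proof uses only that singletons are configurations and that subsets of configurations are configurations. It therefore also applies when there are several capacity constraints, or conflicts between households, provided that each household can be connected alone.

Two questions from [3] are not settled here.

1. The value $k=a(n)$ is needed for $n=4$ (Example 4.1) and for $n=6$ [3]. How large must $k$ be for general $n$?
2. What is the exact approximation ratio of $FFk$ for $k\ge2$?

## References

1. Baghel, D.K.: On the upper bound of the generalization of FFD to solve $q$BP for some special cases. arXiv:2607.10731 (2026)
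2. Baghel, D.K., Ravsky, A., Segal-Halevi, E.: $k$-times bin packing and its application to fair electricity distribution. In: SAGT 2024. Extended version: arXiv:2311.16742
3. Baghel, D.K., Ravsky, A., Segal-Halevi, E.: Time and supply fairness in electricity distribution using $k$-times bin packing. arXiv:2605.12812 (2026)
4. Dósa, G., Sgall, J.: First Fit bin packing: a tight analysis. In: STACS 2013
5. Garey, M.R., Graham, R.L., Ullman, J.D.: Worst-case analysis of memory allocation algorithms. In: STOC 1972
6. Gilmore, P.C., Gomory, R.E.: A linear programming approach to the cutting-stock problem. Operations Research 9, 849–859 (1961)
7. Oluwasuji, O.I., Malik, O., Zhang, J., Ramchurn, S.D.: Solving the fair electric load shedding problem in developing countries. Autonomous Agents and Multi-Agent Systems 34 (2020)
8. Scheinerman, E.R., Ullman, D.H.: Fractional Graph Theory. Wiley (1997)
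9. Schrijver, A.: Theory of Linear and Integer Programming. Wiley (1986)
10. Sgall, J.: Online bin packing: old algorithms and new results. In: CiE 2014
11. Ullman, J.D.: The performance of a memory allocation algorithm. Technical Report 100, Princeton University (1971)
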